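# Orders of Coercivity in Integer Polynomial Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exponents $k>0$ for which a polynomial with integer coefficients is $k$-supercoercive on the lattice $\mathbb Z^m$. On a semialgebraic region such exponents, if any, fill an interval $]0,\alpha]$ with $\alpha$ rational. We prove that on the lattice, with $m$ allowed to vary, the nonempty sets which occur are exactly the intervals $]0,\alpha]$, with $\alpha>0$ the infimum of a computable sequence of rationals, and the intervals $]0,\alpha[$, with $\alpha>0$ the lower limit of such a sequence. A fixed number of variables suffices when the degree is free. When the number of variables is free, we determine the possible values of $\alpha$ in every degree. Transcendental and noncomputable values appear in degree four, and not before.

**Key words.** coercivity – recession function – integer polynomial optimization – Łojasiewicz exponent at infinity – computable real numbers

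**AMS Math. Subj. Class.** 90C10, 90C30, 11U05, 03D78

## 1. Introduction

Cambini and Carosi [3] introduced a scale of coercivity concepts for minimization over an arbitrary closed and unbounded region $D$. They characterized strict coercivity and supercoercivity by a constrained recession function. Their scale also includes $k$-supercoercivity, which means that $f(x)\ge a\|x\|^k$ for some $a>0$ and all feasible $x$ of large norm. This concept is quantitative: for large $\mu$ it confines the feasible points with $f(x)\le\mu$ to a ball of radius $O(\mu^{1/k})$. It is then natural to ask which numbers can be the best exponent $k$, and whether a best exponent exists at all.

For a polynomial on a semialgebraic region the answer is classical: the best exponent exists and is rational (Gorin [7]). Its computation and its stability are studied by Bajbar and Stein [2], Bajbar and Behrends [1] and Pham [12]. The framework of [3], however, also covers the region $D=\mathbb Z^m$ of integer programming. Nonlinear integer programs are known to be undecidable (Jeroslow [8]), and unboundedness and coercivity of integer cubic problems have recently been studied [5,15]. To our knowledge, the possible exponents have not been considered.

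In this paper we determine them for polynomials with integer coefficients. The supremum of the valid exponents must be the lower limit of a computable sequence of rationals. If it is attained, it must be the infimum of such a sequence. We prove that there is no other restriction once the number of variables exceeds an absolute constant. We also prove that, with no bound on the number of variables, the suprema occurring in a given even degree $d\ge4$ are $d$ and all such lower limits in $]0,d-2]$.

The negative solution of Hilbert's tenth problem does not by itself give these results. The auxiliary unknowns of a Diophantine representation contribute to $\|x\|$, so their size has to be controlled. We obtain this control by carrying out the computation on the indices of the points of an elliptic curve. The idea of expressing arithmetic through comparisons of heights on such a curve is due to Garcia-Fritz, Pasten and Vidaux [6]. Heights also underlie the recent proof of the single-fold conjecture by OpenAI [11], analyzed by Cantone and Omodeo [4]. Section 2 collects what we need from this circle of ideas, and the new results are in Sections 3 and 4.

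## 2. Preliminaries

Let $\mathbb N=\{1,2,\dots\}$ and let $\|\cdot\|$ be the Euclidean norm. We write $A\asymp B$ when $A/B$ lies between two positive constants. We consider the problem

$$P_D:\ \begin{cases}\min\ f(x)\\ x\in D\subseteq\mathbb R^m\end{cases}$$

where $D$ is closed and unbounded. All polynomials have integer coefficients. The first concept below is the one of [3, Definition 2], extended from $k\ge1$ to all $k>0$.

**Definition 1.** *Function $f$ is $k$-supercoercive on $D$ if*
$$\liminf_{x\in D,\ \|x\|\to+\infty}\frac{f(x)}{\|x\|^k}>0 .$$
*We denote by $K_D(f)$ the set of such $k>0$, and we write $K(f)$ when $D=\mathbb Z^m$. If $K(f)\neq\emptyset$, the number $\kappa(f)=\sup K(f)$ is the order of coercivity of $f$ on $\mathbb Z^m$.*

For a polynomial, a nonempty $K_D(f)$ is an interval $]0,\alpha[$ or $]0,\alpha]$ with $\alpha\le\deg f$. The following known result follows from the Puiseux expansion of the semialgebraic function $R\mapsto\min\{f(x):x\in D,\ \|x\|=R\}$. We use it only for comparison.

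**Proposition 1 (see Gorin [7], Pham [12]).** *Let $f$ be a polynomial, let $D$ be semialgebraic and suppose $K_D(f)\ne\emptyset$. Then $K_D(f)=\,]0,\alpha]$ with $\alpha$ rational, and the lower limit of $f(x)/\|x\|^\alpha$ at infinity on $D$ is finite.*

On the lattice the rationals will be replaced by the following numbers.

**Definition 2.** *A real number $\alpha$ is said to be:*

*i) upper computable if $\alpha=\inf_n q_n$ for some computable sequence of rationals $\{q_n\}$;*

*ii) a $\Sigma_2$ number if $\alpha=\liminf_n q_n$ for some computable sequence of rationals $\{q_n\}$.*

*A set $K$ is an admissible interval with endpoint $\alpha>0$ if either $K=\,]0,\alpha]$ and $\alpha$ is upper computable, or $K=\,]0,\alpha[$ and $\alpha$ is a $\Sigma_2$ number.*

Computable numbers are upper computable, and upper computable numbers are $\Sigma_2$. Both inclusions are proper, and some $\Sigma_2$ numbers are not the limit of any computable sequence of rationals (Zheng and Weihrauch [14]).

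Let us now turn to Diophantine equations. We denote by $Z(\Phi)$ the set of integer zeros of a polynomial $\Phi$.

**Definition 3.** *A set $A\subseteq\mathbb Z^j$ is polynomially Diophantine if there are a polynomial $\Phi(x,w)$ and a constant $c$ such that $A=\{x:\exists w,\ (x,w)\in Z(\Phi)\}$ and $\|w\|\le(2+\|x\|)^c$ for all $(x,w)\in Z(\Phi)$.*

In particular, each $x$ has finitely many witnesses $w$. Polynomial equations and inequalities define such sets, by the four squares theorem. Intersections and unions are obtained from
$$\Phi_1(x,w_1)^2+\Phi_2(x,w_2)^2,\qquad \big(\Phi_1(x,w_1)^2+\|w_2\|^2\big)\big(\Phi_2(x,w_2)^2+\|w_1\|^2\big).\tag{1}$$
We may also project away variables which are polynomially bounded in terms of the remaining ones. Finally, the condition "$r\ge1$ and $\gcd(p,q,r)=1$" is polynomially Diophantine, since it means that $ip+jq+lr=1$ for some integers $i,j,l$ with $0\le i,j<r$.

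As in [6, Section 4.1], we use the elliptic curve $\eta^2=\xi^3+2$. Its group of rational points is infinite cyclic, generated by $P=(-1,1)$. For an integer $n\ne0$ write $nP=(p/r,q/r)$ with $r\ge1$ and $\gcd(p,q,r)=1$, and set
$$[n]=(p,q,r)\in\mathbb Z^3,\qquad H_n=p^2+q^2+r^2 .$$
Thus $H_n$ is a polynomial in the triple $[n]$, and $H_n\ge2$. There are constants $\lambda,\gamma>0$ such that
$$|\log H_n-\lambda n^2|\le\gamma\qquad\forall n\ne0.\tag{2}$$
Indeed $nP=(a/e^2,b/e^3)$ in lowest terms, with $b^2=a^3+2e^6$, so that $H_n=a^2e^2+b^2+e^6\asymp\max(|a|,e^2)^3$. By the Néron–Tate theorem [13, VIII.9.3], $\log\max(|a|,e^2)$ differs by a bounded amount from a fixed positive multiple of $n^2$.

We say that $A\subseteq\mathbb N^j$ is *codable* if $\{([n_1],\dots,[n_j]):(n_1,\dots,n_j)\in A\}$ is polynomially Diophantine. The next lemma uses the method of [6]; addition and multiplication of indices are also treated in [4, Section 7.1]. We give a proof because the bound on the witnesses is essential for us.

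**Lemma 1.** *The following properties hold:*

*i) $\mathbb N$, its one-point subsets and the relations $t=n$ and $t=n+l$ are codable, and so is any finite conjunction of codable relations;*

*ii) if $A\subseteq\mathbb N^{j+1}$ is codable and $n_{j+1}\le C\max(n_1,\dots,n_j)$ on $A$ for some constant $C$, then the projection of $A$ on the first $j$ coordinates is codable;*

*iii) the relation $t=nl$ is codable.*

*Proof.* Note first that, by (2),
$$|t|\le C|n|\quad\Longrightarrow\quad\log H_t\le C^2(\log H_n+\gamma)+\gamma.\tag{3}$$

*i)* The triples $[n]$, $n\neq0$, are those satisfying $r\ge1$, $\gcd(p,q,r)=1$ and $q^2r=p^3+2r^3$. By the chord and tangent formulas, the relation $Q_1+Q_2=Q_3$ among three affine rational points is a Boolean combination of polynomial equations in their triples.

It remains to recognize the positive indices. By (3), the set $\{[n]:n\ne0,-1,\ H_{n+1}>H_n\}$ is polynomially Diophantine. By (2), it differs from $\{[n]:n\in\mathbb N\}$ by finitely many triples, which can be added or removed one at a time. Conjunctions are handled by (1).

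*ii)* This follows from (3).

*iii)* Fix an integer $C\ge\exp(6\gamma)$, and then $M\in\mathbb N$ with $2\lambda M^2>6\gamma+\log C$. Let
$$\Lambda=\frac{H_{M(n+l)}\,H_{Mt}\,H_M}{H_{Mn}\,H_{Ml}\,H_{M(t+1)}}.$$
By (2) we have $|\log\Lambda-2\lambda M^2(nl-t)|\le6\gamma$. Hence $t=nl$ if and only if $1/C\le\Lambda\le C$, and these are polynomial inequalities in the six triples. The six indices are obtained from $n,l,t,1$ by a fixed number of additions, whose results do not exceed $2M\max(n,l,t)$. The claim follows from *i)* and *ii)*. ∎

We also need the finite-fold representation of recursively enumerable sets. A stronger statement, with a unique $w$, is the main result of the preprint [11]. We include a short proof of the weaker form, so that our results do not depend on that preprint.

**Proposition 2 (OpenAI [11]).** *For every recursively enumerable set $U\subseteq\mathbb N^j$ there is a polynomial $F(n,w)$ such that, for each $n\in\mathbb N^j$, the equation $F(n,w)=0$ has finitely many solutions $w\in\mathbb N^s$, and has at least one if and only if $n\in U$.*

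*Proof.* By Matiyasevich [9], $U$ has a representation with unique nonnegative integer witnesses if exponentiation is allowed besides addition and multiplication. The operations (1) preserve the finiteness of the set of witnesses, and every integer is uniquely of the form $u-v$ with $u,v\in\mathbb N$ and $(u-1)(v-1)=0$. It is therefore enough to represent $c=a^b$ with finitely many integer witnesses. We may assume $a,b\ge2$ and $c\ge0$, the other cases being described by polynomial equations and inequalities.

For integers $r\ge2$ and $u\ge1$, let $B(r,u)$ be the condition
$$\exists n\in\mathbb N:\quad H_{n+1}\le r^CH_n\ \text{ and }\ u\le H_n ,$$
where $C$ is a fixed positive integer. By (2), the first inequality holds if $\lambda(2n+1)\le C\log r-2\gamma$ and fails if $\lambda(2n+1)>C\log r+2\gamma$. So, by Lemma 1, $B$ is expressed by a polynomial equation with finitely many solutions for each $r$. Moreover, if $C$ is large enough, there is $C'$ such that
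$$\log u\le3(\log r)^2\ \Longrightarrow\ B(r,u)\ \Longrightarrow\ \log u\le C'(\log r)^2.\tag{4}$$

For $r\ge3$ define $\psi_n=\psi_n(r)$ by $\psi_0=0$, $\psi_1=1$, $\psi_{n+1}=r\psi_n-\psi_{n-1}$. The integer solutions of $u^2-ruv+v^2=1$ with $u>v\ge0$ are exactly the pairs $(\psi_n,\psi_{n-1})$, $n\ge1$ [10, Section 2.1]. By induction, $(r-1)^{n-1}\le\psi_n\le r^{n-1}$ and
$$\psi_n\equiv n\pmod{r-2},\qquad a^n\equiv a\psi_n-\psi_{n-1}\pmod{ra-a^2-1}.$$
Let $\rho=a+b+c+C''$, with $C''$ a large fixed integer. Consider the following system in $r,r',u,v$:
$$r^2-\rho rr'+r'^2=1,\quad r>r'\ge0,\quad r\equiv b+2\pmod{\rho-2},\quad B(\rho,r),$$
$$u^2-ruv+v^2=1,\quad u>v\ge0,\quad u\equiv b\pmod{r-2},\quad B(r,u),$$
$$c\equiv au-v\pmod{ra-a^2-1}.$$

Suppose the system has a solution. The first line gives $r=\psi_i(\rho)$ with $i\ge b+2$, so that $r\ge(\rho-1)^{b+1}$. The second line gives $(u,v)=(\psi_n(r),\psi_{n-1}(r))$, with $n\equiv b\pmod{r-2}$ and $(n-1)\log(r-1)\le C'(\log r)^2$. Since $C''$ is large, both $n$ and $b$ are less than $r-2$, and hence $n=b$. The third line then says that $c\equiv a^b$ modulo a number which is at least $r$. As $r>\max(c,a^b)$, we get $c=a^b$.

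Conversely, let $c=a^b$, so that $b+1\le3\log\rho$. Take $(r,r')=(\psi_{b+2}(\rho),\psi_{b+1}(\rho))$ and $(u,v)=(\psi_b(r),\psi_{b-1}(r))$. Then $b\le\log r\le3(\log\rho)^2$ and $\log u\le(\log r)^2$, so the system holds by (4).

Finally, for given $a,b,c$, the two conditions $B$ leave finitely many values for all the unknowns. ∎

## 3. Orders of coercivity on the integer lattice

We begin with the necessary condition.

**Theorem 1.** *Let $f$ be a polynomial with $K(f)\ne\emptyset$. Then $K(f)$ is an admissible interval.*

*Proof.* Let $\alpha=\kappa(f)$. Choose an integer $R\ge2$ such that $f\ge1$ at the lattice points of norm greater than $R$. List these points effectively and without repetitions as $x^{(1)},x^{(2)},\dots$ By Definition 1,
$$\alpha=\liminf_{n\to+\infty}\frac{\log f(x^{(n)})}{\log\|x^{(n)}\|}.$$
Computing a rational within $1/n$ of the $n$-th quotient, we see that $\alpha$ is a $\Sigma_2$ number.

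Suppose now that $\alpha\in K(f)$. Then there is $A\in\mathbb N$ such that $Af(x^{(n)})\ge\|x^{(n)}\|^\alpha$ for all $n$. The numbers $t_n=\log(Af(x^{(n)}))/\log\|x^{(n)}\|$ satisfy $t_n\ge\alpha$ and $\liminf t_n=\alpha$. Computing rationals $q_n\in[t_n,t_n+1/n]$, we obtain $\alpha=\inf q_n$. ∎

The converse rests on the following lemma. It gives a single equation whose solutions obey a power law with a variable exponent, taken from a prescribed recursively enumerable list. The error is uniformly bounded, and the norm includes all the auxiliary unknowns.

**Lemma 2.** *There is an integer $m_0$ with the following property. For every recursively enumerable set $W\subseteq\{(a,b)\in\mathbb N^2:a\le b\}$ there are a polynomial $\Phi$ in $m_0$ variables and a map $x\mapsto(a_x,b_x)$ from $Z(\Phi)$ onto $W$, with finite fibers, such that for $x\in Z(\Phi)$:*

*i) $x_1\ge1$ and $\log x_1=(a_x/b_x)^2\log\|x\|+O(1)$, uniformly in $x$;*

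*ii) $\log\|x\|\ge\lambda b_x^2-\gamma$.*

*Proof.* Fix a universal recursively enumerable set $U\subseteq\mathbb N^3$, so that every recursively enumerable subset of $\mathbb N^2$ is a section $\{(a,b):(g,a,b)\in U\}$. Let $F(g,a,b,w)$, with $w\in\mathbb N^s$, be given by Proposition 2. Write $F=F_1-F_2$, where $F_1,F_2$ are nonzero polynomials with nonnegative coefficients, and put
$$z=g+a+b+w_1+\dots+w_s+F_1+F_2 .$$
Let $A$ be the set of tuples $(g,a,b,w,l,n)$ of positive integers such that
$$F_1=F_2,\qquad l=az,\qquad n=bz .$$

The values $F_1,F_2,z$ are computed from $g,a,b,w,1$ by a fixed chain of additions and multiplications. Every intermediate result is a positive integer not exceeding $z$, and $z\le n$. By Lemma 1, $A$ is codable. Let $\Psi(y)$ be the corresponding polynomial. Its integer zeros $y$ consist of the triples
$$[g],\ [a],\ [b],\ [w_1],\dots,[w_s],\ [l],\ [n]$$
of an element of $A$, followed by polynomially bounded witnesses. Neither $\Psi$ nor its number of variables, which we call $m_0-2$, depends on $W$.

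Let $W$ be the section of $U$ at $g_0$. At a zero of $\Psi$ with $g=g_0$ we have $(a,b)\in W$, so that $a\le b$ and $n$ is the largest of the indices listed above. By (3), and since $H_n\ge2$, there is $c\in\mathbb N$ such that $\|y\|\le H_n^c$ at all these zeros. Define
$$\Phi(x_1,x_2,y)=\Psi(y)^2+\big\|[g]-[g_0]\big\|^2+(x_1-H_l^c)^2+(x_2-H_n^c)^2 .$$
Here $[g]$ stands for the corresponding block of $y$, while $H_l$ and $H_n$ stand for the squared norms of the blocks $[l]$ and $[n]$.

To $x=(x_1,x_2,y)\in Z(\Phi)$ we assign the pair $(a,b)$ coded in $y$. This map is onto $W$. Its fibers are finite, because a pair $(a,b)$ admits finitely many $w$, and each $w$ determines $l,n,x_1,x_2$ and leaves finitely many witnesses.

On $Z(\Phi)$ we have $\|y\|\le x_2$ and $1\le x_1\le\exp(2c\gamma)\,x_2$, so that $\|x\|\asymp x_2=H_n^c$. By (2),
$$\log\|x\|=c\lambda b^2z^2+O(1),\qquad\log x_1=c\lambda a^2z^2+O(1).$$
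Since $a/b\le1$, this gives *i)*. Statement *ii)* follows from $\|x\|\ge H_n$ and $n\ge b$. ∎

We now choose the list $W$. Property *ii)* above is what allows us to decide whether the endpoint is attained.

**Lemma 3.** *Let $K$ be an admissible interval with endpoint $\alpha$, and let $J>\alpha$ be an integer. There is a polynomial $\Phi$ in $m_0$ variables such that $Z(\Phi)$ is infinite, $x_1\ge1$ on $Z(\Phi)$, and*
$$K_{Z(\Phi)}(x_1^J)=K .$$
*If $\alpha\in K$, then moreover $x_1^J/\|x\|^\alpha\to+\infty$ as $\|x\|\to+\infty$ in $Z(\Phi)$.*

*Proof.* Let $\beta=\sqrt{\alpha/J}\in\,]0,1[$. We apply Lemma 2 to an infinite set $W$ specified below, and write $\theta_x=(a_x/b_x)^2$. For $k>0$ and $x\in Z(\Phi)$,
$$\log\frac{x_1^J}{\|x\|^k}=(J\theta_x-k)\log\|x\|+O(1).\tag{5}$$
Each value of $b_x$ is taken at finitely many points. Together with *ii)* of Lemma 2, this shows that on $Z(\Phi)$ we have $\|x\|\to+\infty$ if and only if $b_x\to+\infty$.

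*Case $K=\,]0,\alpha]$.* Let $\alpha=\inf q_n$ with $\{q_n\}$ computable, and take
$$W=\{(a,b)\in\mathbb N^2:\ a\le b,\ \ J(a-1)^2/b^2>q_n\text{ for some }n\}.$$
This set is recursively enumerable, and it consists of the pairs with $\beta+1/b<a/b\le1$. Hence $\theta_x-\beta^2\ge2\beta/b_x$, and
$$(J\theta_x-\alpha)\log\|x\|\ge\frac{2J\beta}{b_x}(\lambda b_x^2-\gamma)\to+\infty .$$
By (5), $x_1^J/\|x\|^\alpha\to+\infty$.

On the other hand, $(\lfloor\beta b\rfloor+2,b)\in W$ for all large $b$. Along corresponding points we have $J\theta_x\to\alpha$, so that (5) tends to $-\infty$ for every $k>\alpha$.

*Case $K=\,]0,\alpha[$.* Let $\alpha=\liminf q_n$ with $\{q_n\}$ computable, and put $\alpha_b=\inf_{n\ge b}q_n$. Then $\alpha_b\le\alpha$ and $\alpha_b\to\alpha$. Take the recursively enumerable set
$$W=\{(a,b)\in\mathbb N^2:\ a\le b,\ \ J(a+2)^2/b^2>q_n\text{ for some }n\ge b\}.$$
For $(a,b)\in W$ we have $Ja^2/b^2>\alpha_b-8J/b$. Hence $\liminf J\theta_x\ge\alpha$, and (5) tends to $+\infty$ for every $k<\alpha$.

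For large $b$ let $a=\lfloor\beta b\rfloor-1$. Then $J(a+2)^2/b^2>\alpha\ge\alpha_b$, so that $(a,b)\in W$. Moreover $\beta^2-a^2/b^2\ge\beta/b$. Along corresponding points,
$$(J\theta_x-\alpha)\log\|x\|\le-\frac{J\beta}{b}(\lambda b^2-\gamma)\to-\infty .$$
By (5), $x_1^J$ is not $k$-supercoercive on $Z(\Phi)$ for any $k\ge\alpha$. ∎

We can now prove the main result.

**Theorem 2.** *There is an integer $m_0$ such that, for every nonempty set $K\subseteq\,]0,+\infty[$, the following conditions are equivalent:*

*i) $K=K(f)$ for some polynomial $f$ with integer coefficients;*

*ii) $K=K(f)$ for some polynomial $f$ with integer coefficients in $m_0$ variables;*

*iii) $K$ is an admissible interval.*

*Proof.* The implication *ii)* $\Rightarrow$ *i)* is trivial, and *i)* $\Rightarrow$ *iii)* is Theorem 1.

*iii)* $\Rightarrow$ *ii)* Let $\alpha$ be the endpoint of $K$. Take an even integer $J>\alpha$ and the polynomial $\Phi$ of Lemma 3, and define
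$$f(x)=x_1^J+(1+\|x\|^2)^{J/2}\,\Phi(x)^2 .$$
At lattice points outside $Z(\Phi)$ we have $\Phi^2\ge1$, and hence $f(x)\ge\|x\|^J$. On $Z(\Phi)$ we have $f=x_1^J$. Since $J>\alpha$, Lemma 3 gives $K(f)=K$. ∎

**Remark 1.** Let us compare Theorem 2 with Proposition 1:

i) in Proposition 1 the order is rational, while on the lattice it can be any positive $\Sigma_2$ number;

ii) in Proposition 1 the order is always attained, while on the lattice every possible order occurs unattained, and exactly the upper computable ones also occur attained;

iii) in Proposition 1 the lower limit of $f(x)/\|x\|^\alpha$ is finite, while it is $+\infty$ for the polynomials just constructed with $K(f)=\,]0,\alpha]$.

## 4. Polynomials of given degree

The polynomials of Section 3 have large degree. In this section we fix the degree and let the number of variables grow. The degree imposes the following restriction.

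**Theorem 3.** *Let $f$ be a polynomial of degree $d$ with $K(f)\ne\emptyset$. Then $d$ is even, and either $K(f)=\,]0,d]$ or $\kappa(f)\le d-2$.*

*Proof.* Let $f_j$ be the homogeneous component of degree $j$. For $x\in\mathbb Z^m\setminus\{0\}$ we have $f(nx)\to+\infty$ as $n\to+\infty$, so that $f_d(x)\ge0$. By homogeneity and continuity $f_d\ge0$ on $\mathbb R^m$, and hence $d$ is even. If $f_d$ is positive definite, then $K(f)=\,]0,d]$.

Otherwise $f_d(y)=0$ for some $y\in\mathbb R^m\setminus\{0\}$, and $\nabla f_d(y)=0$ because $y$ minimizes $f_d$. Since $d-1$ is odd, replacing $y$ by $-y$ if necessary we may assume $f_{d-1}(y)\le0$. Let $x(t)$ be a lattice point nearest to $ty$. As $x(t)-ty$ is bounded, for $t\to+\infty$ we get
$$f(x(t))=t^{d-1}f_{d-1}(y)+O(t^{d-2})\le Ct^{d-2}.$$
Hence $\kappa(f)\le d-2$. ∎

To see that there is no further restriction on the order, we replace monomials by new variables. In the usual reduction to quadratic equations, a violated equation is only known to cost at least $1$, which is too little to preserve coercivity. We show that, if all the quadratic relations among the monomials are imposed, the cost is almost quadratic in the norm.

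Let $N\ge2$, and let $I$ be the set of vectors $u=(u_0,\dots,u_m)$ of nonnegative integers with sum $N$. Let $e_0,\dots,e_m$ be the unit vectors. We introduce a variable $y_u$ for each $u\in I\setminus\{Ne_0\}$, and we set $y_{Ne_0}=1$. For $x\in\mathbb Z^m$ we set $x_0=1$ and denote by $\nu(x)$ the point with coordinates $y_u=x^u=\prod_ix_i^{u_i}$. Finally, let
$$Q(y)=\sum_{\substack{u,v,u',v'\in I\\ u+v=u'+v'}}(y_uy_v-y_{u'}y_{v'})^2 .$$
This polynomial has degree at most four and vanishes on $\nu(\mathbb Z^m)$.

**Lemma 4.** *There is $c>0$, depending only on $m$ and $N$, such that $Q(y)\ge c\|y\|^{2-4/N}$ for every lattice point $y\notin\nu(\mathbb Z^m)$.*

*Proof.* For a lattice point $y$ put
$$T=\max_{u\in I}|y_u|\ge1,\qquad\delta=\sqrt{Q(y)},\qquad\varepsilon=\frac{N\delta}{T},\qquad\tau=(2T)^{1/N}.$$
We prove that $6\varepsilon\tau^2<1$ implies $y\in\nu(\mathbb Z^m)$. Every other lattice point then satisfies $\delta\ge T(2T)^{-2/N}/(6N)$, which gives the lemma because $T\asymp1+\|y\|$. So assume $6\varepsilon\tau^2<1$.

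We first show that $y$ is close to a multiple of a real vector of monomials. Choose $v\in I$ with $|y_v|=T$ and an index $p$ with $v_p\ge1$. Set $\xi_i=y_{v-e_p+e_i}/y_v$ for $0\le i\le m$, so that $|\xi_i|\le1$ and $\xi_p=1$. If $u\in I$ and $u_i\ge1$, then $u+v=(u-e_i+e_p)+(v-e_p+e_i)$, and hence
$$|y_u-\xi_i\,y_{u-e_i+e_p}|\le\delta/T .$$
Applying this at most $N$ times, and writing $S=y_{Ne_p}$, we obtain
$$|y_u-S\xi^u|\le\varepsilon\qquad\forall u\in I .$$
For $u=Ne_0$ this gives $|S\xi_0^N|\ge1/2$, so that $|\xi_0|\ge1/\tau$. The numbers $t_i=\xi_i/\xi_0$ therefore satisfy $|t_i|\le\tau$. For $u_0\ge1$ we have $\xi^{u-e_0+e_i}=t_i\xi^u$, and so
$$|y_{u-e_0+e_i}-t_iy_u|\le\varepsilon+\tau\varepsilon\le2\varepsilon\tau.\tag{6}$$

We now use integrality. Let $x_i=y_{(N-1)e_0+e_i}\in\mathbb Z$, so that $x_0=1$. By (6) with $u=Ne_0$ we have $|x_i-t_i|\le2\varepsilon\tau\le\tau$. Hence $\mu=\max_{0\le i\le m}|x_i|$ satisfies $1\le\mu\le2\tau$. Choose $h\in\{0,\dots,m\}$ with $|x_h|=\mu$.

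We prove by induction on $j$ that $y_u=x^u$ whenever $N-u_0\le j$. This is true for $j=1$. Assume it for some $j$ with $1\le j<N$. For $u=(N-j+1)e_0+(j-1)e_h$, the induction hypothesis applies to both coordinates in (6), and we get
$$|x_i-t_i|\,\mu^{j-1}\le2\varepsilon\tau .$$
Now let $u\in I$ be any index with $N-u_0=j$. Then $|y_u|=|x^u|\le\mu^j$, and (6) gives
$$|y_{u-e_0+e_i}-x_iy_u|\le2\varepsilon\tau+|x_i-t_i|\,\mu^j\le2\varepsilon\tau(1+\mu)\le6\varepsilon\tau^2<1 .$$
The left-hand side is an integer, so it is zero. This completes the induction, and $y=\nu(x)$. ∎

**Theorem 4.** *Let $d\ge4$ be even, and let $K$ be an admissible interval with endpoint $\alpha<d-2$. There is a nonnegative polynomial $f$ of degree $d$ with integer coefficients, in a number of variables depending on $d$ and $K$, such that $K(f)=K$. If $\alpha\in K$, then moreover $f(y)/\|y\|^\alpha\to+\infty$ as $\|y\|\to+\infty$ on the lattice.*

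*Proof.* Let $\Phi$ be given by Lemma 3 with $J=d-2$. Choose $N\ge\max(2,\deg\Phi)$ such that $d-2-4/N>\alpha$, and form $\nu$ and $Q$ with $m=m_0$. Replacing each monomial of $\Phi$ by the corresponding variable, we obtain an affine function $L$ with integer coefficients such that $L(\nu(x))=\Phi(x)$. Define
$$f(y)=(1+\|y\|^2)^{(d-4)/2}\Big(Q(y)+(1+\|y\|^2)L(y)^2\Big)+y_{Ne_1}^{\,d-2}.$$
This is a sum of squares. It has degree exactly $d$, because $\Phi$, and hence $L$, is not constant. There are three kinds of lattice points $y\neq0$:

- if $y\notin\nu(\mathbb Z^{m_0})$, then $f(y)\ge c\|y\|^{d-2-4/N}$ by Lemma 4;
- if $y=\nu(x)$ with $\Phi(x)\ne0$, then $f(y)\ge\|y\|^{d-2}$;
- if $y=\nu(x)$ with $x\in Z(\Phi)$, then $f(y)=x_1^{NJ}$ and $\|y\|\asymp\|x\|^N$.

Along points of the first two kinds $f(y)/\|y\|^\alpha\to+\infty$. Along points of the third kind we have, for each $k>0$,
$$\frac{f(y)}{\|y\|^k}\asymp\left(\frac{x_1^J}{\|x\|^k}\right)^N .$$
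Both conclusions now follow from Lemma 3. ∎

**Corollary 1.** *Consider the polynomials $f$ of degree $d$ with integer coefficients, in any number of variables, such that $K(f)\ne\emptyset$. Then:*

*i) for odd $d$ there are none;*

*ii) for $d=2$ they all have $\kappa(f)=2$;*

*iii) for even $d\ge4$ the values of $\kappa(f)$ are exactly $d$ and the $\Sigma_2$ numbers in $]0,d-2]$.*

*Proof.* Theorems 1 and 3 exclude all other values. Theorem 4 provides the $\Sigma_2$ numbers in $]0,d-2[$. The orders $d-2$ and $d$ are those of $x_1^d+x_2^{d-2}$ and $x_1^d+x_2^d$ on $\mathbb Z^2$. ∎

Let us finally return to the recession function of [3]. For $D=\mathbb Z^m$ and $y\in\mathbb R^m\setminus\{0\}$, the value $f^D_\infty(y)$ is $\|y\|$ times the lower limit of $f(x)/\|x\|$ as $x\in D$, $\|x\|\to+\infty$ and $x/\|x\|\to y/\|y\|$. By [3, Theorem 3], $1\in K(f)$ if and only if $f_\infty^D(y)>0$ for all $y\ne0$. By Proposition 1, none of the following behaviors is possible for a polynomial on a semialgebraic region.

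**Example 1.** Theorem 4 provides quartic polynomials on suitable lattices $D=\mathbb Z^m$ with each of the following properties.

i) Taking $K=\,]0,1]$, we have $f^D_\infty(y)=+\infty$ for all $y\ne0$, although $f$ is not $k$-supercoercive on $D$ for any $k>1$.

ii) Taking $K=\,]0,1[$, function $f$ is $k$-supercoercive on $D$ for all $0<k<1$, although $f_\infty^D(y)=0$ for some $y\ne0$.

iii) Taking $K=\,]0,\pi/2]$, function $f$ is $k$-supercoercive on $D$ exactly for $0<k\le\pi/2$.

iv) Taking $K=\,]0,\alpha[$ for a suitable $\Sigma_2$ number $\alpha\in\,]1,2[$, the order of coercivity of $f$ is not the limit of any computable sequence of rationals. For this single quartic, no algorithm produces estimates converging to the order.

**Remark 2.** Corollary 1 settles the possible orders in every degree. For the sets $K(f)$ one case is left undecided in each even degree $d\ge4$: the open interval $]0,d-2[$ occurs in degree $d+2$ by Theorem 4, but we do not know whether it occurs in degree $d$. We have not tried to find the least possible value of $m_0$.

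## References

1. T. Bajbar and S. Behrends, "On stability and the Łojasiewicz exponent at infinity of coercive polynomials", *Kybernetika*, Vol.55, no.2, pp.359-366, 2019.
2. T. Bajbar and O. Stein, "Coercive polynomials: stability, order of growth, and Newton polytopes", *Optimization*, Vol.68, pp.99-124, 2019.
3. R. Cambini and L. Carosi, "Coercivity concepts and recession functions in constrained problems", Report n.185, Dipartimento di Statistica e Matematica Applicata all'Economia, Università di Pisa, 2000.
4. D. Cantone and E.G. Omodeo, "On the proof of the Diophantine singlefold-ness conjecture: canonical height quotients and exact witness transfer", arXiv:2611.38234, 2026.
5. A. Del Pia, "Towards a geometric characterization of unbounded integer cubic optimization problems via thin rays", preprint, Optimization Online, 2025.
6. N. Garcia-Fritz, H. Pasten and X. Vidaux, "Effectivity for existence of rational points is undecidable", arXiv:2311.01958, 2023.
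7. E.A. Gorin, "Asymptotic properties of polynomials and algebraic functions of several variables", *Russian Math. Surveys*, Vol.16, no.1, pp.93-119, 1961.
8. R.G. Jeroslow, "There cannot be any algorithm for integer programming with quadratic constraints", *Oper. Res.*, Vol.21, pp.221-224, 1973.
9. Yu.V. Matiyasevich, "Existence of noneffectivizable estimates in the theory of exponential Diophantine equations", *J. Soviet Math.*, Vol.8, pp.299-311, 1977 (Russian original, 1974).
10. Yu.V. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, Cambridge MA, 1993.
11. OpenAI, "Single-fold Diophantine representations", preprint, github.com/openai/math, 2026.
12. T.-S. Pham, "Tangencies and polynomial optimization", arXiv:1902.06041, 2019.
13. J.H. Silverman, *The Arithmetic of Elliptic Curves*, second edition, Springer, Dordrecht, 2009.
14. X. Zheng and K. Weihrauch, "The arithmetical hierarchy of real numbers", *Math. Log. Quart.*, Vol.47, pp.51-65, 2001.
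15. "Cubic integer programming: unboundedness and the size of optimal solutions", arXiv:2612.15838, 2026.
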